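# Tight Online Rounding for Unrelated Machine Load Balancing, Simplified

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li and Xian (2021) that a fractional assignment of jobs to $m$ unrelated machines can be rounded online, with high probability, at a loss of $O\left(\frac{\log\log m}{\log\log\log m}\right)$ in the makespan. Our algorithm keeps one weight per machine and applies the same sampling rule to every job. The analysis is a single induction on the moment generating function of the weights. It needs no classification of jobs, no sparsification, no fallback algorithm and no bound on connected components. We also give short proofs of their deterministic rounding theorem and of their theorem on the existence of a dual prediction vector.

## 1. Introduction

Predictions about the input can help an online algorithm beat worst-case lower bounds, and load balancing is a standard example. Jobs arrive one at a time, and each must be placed immediately on one of $m$ machines. Job $j$ adds $p_{i,j}$ to the load of machine $i$, and we wish to keep the largest load small. Without predictions, the optimal competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

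Lattanzi et al. (2020) divided the problem with predictions into two tasks: producing a good fractional assignment online, and rounding it online. For the second task they achieved a ratio of $O((\log\log m)^3)$. They also proved lower bounds of $\Omega\left(\frac{\log m}{\log\log m}\right)$ for deterministic rounding and $\Omega\left(\frac{\log\log m}{\log\log\log m}\right)$ for randomized rounding. Li and Xian (2021) matched both bounds. Their randomized rounding theorem is the main subject of this paper.

Their algorithm separates small jobs from big ones and treats the big jobs in three stages. It sparsifies the fractional solution, attempts a random assignment, and passes the jobs that fail to a deterministic algorithm. The core of the analysis is a *shattering* argument, which shows that the failed jobs form connected components with only $\mathrm{poly}\log m$ machines each. The proof uses ten lemmas and claims, in addition to the deterministic theorem.

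### 1.1. Our Results

**A Single-Stage Randomized Rounding Algorithm.** We prove the randomized theorem in full generality (Theorem 2.2) by a different method. Each machine has a weight that decays with its fractional load and grows exponentially with its actual load. A job is sampled from its fractional assignment, conditioned on the resulting weight increase being at most twice the average increase.

The proof has two lemmas. Lemma 3.1 bounds the load of a machine in terms of the logarithm of its weight. Lemma 4.1 shows that the moment generating function of the weight vector never exceeds that of independent Gamma variables. So all weights are $O(\log m)$ with high probability, and the theorem follows. The only probabilistic tools are Markov's inequality and a union bound over the machines.

**Deterministic Rounding and the Dual Vector.** The sum of the weights never increases, which gives the deterministic theorem from the same algorithm (Theorem 2.1). We also reprove the theorem underlying the predictions of Li and Xian (Theorem 2.3), replacing their iterative construction by one auxiliary linear program. Neither result is used in the proof of Theorem 2.2. We do not revisit proportional allocation or learnability.

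### 1.2. Related Work

The proof of Li and Xian is the simplest earlier proof of the tight randomized bound that we know. Its shattering step follows Lattanzi et al. (2020), and the technique goes back to Beck (1991). Krishnaswamy et al. (2023) use the same scheme for load balancing with recourse. Cohen and Panigrahi (2023) improve the fractional side of the problem, showing that one predicted parameter per machine suffices.

Several of our ingredients are borrowed. Exponential machine weights are classical (Aspnes et al., 1997), and ours are a variant of the terms in the deterministic potential of Li and Xian. Discarding options that cost more than twice the fractional average is the filtering idea of Lin and Vitter (1992).

The plan of comparing an algorithm's state with a fixed distribution, by induction against an oblivious adversary, comes from the self-balancing walk of Alweiss et al. (2021). Dwivedi and Mackey (2021) run such an induction on moment generating functions. In both papers the comparison is with a Gaussian. Our choice of Gamma variables was suggested by the product stationary measures of mass exchange processes, such as that of Kipnis et al. (1982). To our knowledge, the rounding rule and Lemma 4.1 are new.

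## 2. Preliminaries and Formal Statements of Our Results

### 2.1. Problem Definition and Notations

Let $M$ be a set of $m$ machines, and let the jobs be $1,\dots,n$ in order of arrival. Job $j$ has processing time $p_{i,j}\in(0,\infty]$ on machine $i$, and $M_j=\{i:p_{i,j}<\infty\}$ is nonempty. A *fractional assignment* $x$ gives each job $j$ a probability distribution $(x_{i,j})_{i\in M}$ supported in $M_j$. With the convention $\infty\cdot0=0$, its makespan is

$$\mathrm{mspn}(x)=\max\Big\{\max_{i}\sum_j p_{i,j}x_{i,j},\ \max_{(i,j):\,x_{i,j}>0}p_{i,j}\Big\}.$$

We write $\langle\cdot,\cdot\rangle$ for the inner product on $\mathbb R^M$, and $\mathbf 1_i$ for the $i$-th unit vector.

### 2.2. Online Rounding Algorithm

We use the model of Li and Xian. The input $(p,x)$ is fixed independently of the algorithm's random choices, and $M$ and $T=\mathrm{mspn}(x)$ are known in advance. When job $j$ arrives, the algorithm sees $(p_{i,j},x_{i,j})_{i\in M}$ and must assign the job permanently. It is $\alpha$-competitive if every final load is at most $\alpha T$. Adding idle machines if necessary, we assume $m\ge16$ for the rounding results.

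**Theorem 2.1.** *Fractional assignments on unrelated machines can be rounded online deterministically with competitive ratio $O\left(\frac{\log m}{\log\log m}\right)$.*

**Theorem 2.2 (main theorem).** *There is a randomized online rounding algorithm for unrelated machines whose makespan, for every $\delta\in(0,1)$, is*

$$O\left(\frac{\log\log(m/\delta)}{\log\log\log m}\right)\cdot T$$

*with probability at least $1-\delta$. In particular, for every constant $c>0$, it is $O\left(\frac{\log\log m}{\log\log\log m}\right)$-competitive with probability at least $1-m^{-c}$.*

### 2.3. Prediction for Unrelated Machine Load Balancing

Let (P-LP) be the linear program that minimizes $\max_i\sum_jp_{i,j}x_{i,j}$ over fractional assignments. The next statement is Theorem 2.4 of Li and Xian, with their standing Assumption 1 written out.

**Theorem 2.3.** *Let $\epsilon\in(0,1)$, and suppose $p_{k,j}/p_{i,j}<m/\epsilon$ for all $j$ and all $i,k\in M_j$. Then there are an optimal solution $x$ of (P-LP) and a vector $\beta\in\{1,1+\epsilon,\dots,(1+\epsilon)^K\}^M$, with $K=O\left(\frac m\epsilon\log\frac m\epsilon\right)$, such that*

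$$x_{i,j}>0\quad\Longrightarrow\quad p_{i,j}\beta_i\le(1+\epsilon)\min_{k\in M_j}p_{k,j}\beta_k.$$

**Organization.** Section 3 gives the algorithm and proves Theorem 2.1. Section 4 proves Theorem 2.2, and Section 5 proves Theorem 2.3.

## 3. The Rounding Algorithm and Its $O\left(\frac{\log m}{\log\log m}\right)$-Competitive Deterministic Version

Scale the processing times so that $T=1$. The algorithm never uses a pair with $x_{i,j}=0$, so we reset $p_{i,j}=0$ for such pairs. Then

$$0\le p_{i,j}\le1\ \text{ for all } i,j,\qquad \sum_jx_{i,j}p_{i,j}\le1\ \text{ for all } i.$$

The algorithm has one parameter $a\ge1$. We put

$$b=72a^2,\qquad \theta=\frac1{8a}.$$

**Algorithm 1.** Start with $w_i=\theta$ for every machine $i$. When job $j$ arrives:

1. Set $w_i\leftarrow w_i/(1+b\,x_{i,j}p_{i,j})$ for every $i$.
2. Call $i$ *cheap* if $x_{i,j}>0$ and $p_{i,j}w_i\le2\sum_kx_{k,j}p_{k,j}w_k$. Draw a machine $I$ from the distribution $(x_{i,j})_{i\in M}$, conditioned on being cheap.
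3. Assign $j$ to $I$, and set $w_I\leftarrow(1+a\,p_{I,j})\,w_I$.

By Markov's inequality, the cheap machines carry at least half of the distribution $(x_{i,j})_i$. So line 2 is well defined and, given the past, it selects each cheap machine $i$ with probability at most $2x_{i,j}$.

**Lemma 3.1.** *The final load $L_i$ and the final weight $w_i$ of every machine satisfy*

$$L_i\le\frac{b+\ln(w_i/\theta)}{\ln(1+a)}.$$

*Proof.* Over the whole run, line 1 divides $w_i$ by $\prod_j(1+bx_{i,j}p_{i,j})\le e^b$. Line 3 multiplies it by at least $(1+a)^{L_i}$, because $1+ap\ge(1+a)^p$ for $p\in[0,1]$. Hence $w_i\ge\theta e^{-b}(1+a)^{L_i}$. ∎

*Proof of Theorem 2.1.* In line 2, let $I$ be any cheap machine, and let $S=\sum_kx_{k,j}p_{k,j}w_k$ be the sum computed there. Line 1 lowered the total weight by exactly $bS$, and line 3 raises it by at most $2aS\le bS$. So the total weight never exceeds $\theta m$. With $a=\sqrt{\ln m}$, Lemma 3.1 gives

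$$L_i\le\frac{73\ln m}{\ln(1+\sqrt{\ln m})}=O\left(\frac{\log m}{\log\log m}\right).\qquad∎$$

## 4. $O\left(\frac{\log\log m}{\log\log\log m}\right)$-Competitive Randomized Online Rounding

We now show that the random choice in line 2 keeps the weight from accumulating on any one machine. For $\lambda\in[0,1)^M$, let

$$\Phi(\lambda)=\prod_{k\in M}(1-\lambda_k)^{-\theta}.$$

This is the moment generating function of independent Gamma variables of shape $\theta$, though we only use the formula.

**Lemma 4.1.** *Initially and after each job, the weights satisfy $\mathbb E\,e^{\langle\lambda,w\rangle}\le\Phi(\lambda)$ for all $\lambda\in[0,1)^M$.*

The idea is to absorb the increase of $w$ into an increase of $\lambda$, and then apply the induction hypothesis. If machine $i$ is chosen and $\lambda_i$ is far enough from $1$, we simply raise $\lambda_i$. Otherwise we use the fact that $i$ is cheap to spread the increase over all machines of the job. The decay in line 1 pays for both cases.

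*Proof.* Initially the claim holds because $e^{\theta\lambda_k}\le(1-\lambda_k)^{-\theta}$. Assume it holds before job $j$, and fix $\lambda\in[0,1)^M$. We drop the index $j$ and write $y_k=x_kp_k$, so that $\sum_ky_k\le1$. Let $w$, $v$ and $w'$ be the weight vectors before line 1, after line 1 and after line 3, respectively. Define

$$d_k=1-\lambda_k+by_k,\qquad r_k=\frac{\lambda_kp_k}{d_k},\qquad R=\sum_kx_kr_k.$$

These numbers are not random, since the input is fixed. A *shift* is a non-random vector $z$ with $0\le z_k\le d_k/2$ for all $k$. Its *cost* is $c(z)=2\theta\sum_kz_k/d_k$.

**Step 1: the gain from the decay.** We claim that every shift $z$ satisfies

$$\mathbb E\,e^{\langle\lambda+z,v\rangle}\le\Phi(\lambda)\,e^{c(z)-9aR}.\tag{1}$$

Let $\mu_k=(\lambda_k+z_k)/(1+by_k)$, so that $\langle\lambda+z,v\rangle=\langle\mu,w\rangle$. Since $1-\mu_k=(d_k-z_k)/(1+by_k)>0$, the induction hypothesis bounds the left side of (1) by $\Phi(\mu)$. Moreover,

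$$\frac{1-\lambda_k}{1-\mu_k}=\frac{d_k-by_k\lambda_k}{d_k-z_k}=\frac{1-bx_kr_k}{1-z_k/d_k}\le\exp\Big(\frac{2z_k}{d_k}-bx_kr_k\Big).$$

Here we used $1-s\le e^{-s}$ in the numerator, and $1-s\ge e^{-2s}$ for $s\in[0,\frac12]$ in the denominator. Raising to the power $\theta$ and multiplying over $k$ gives (1), as $\theta b=9a$.

**Step 2: a shift for each machine.** For every $i\in M$ we give a shift $z^{(i)}$ such that

$$2a\lambda_ip_iv_i\le\langle z^{(i)},v\rangle\quad\text{whenever $i$ is cheap},\tag{2}$$

$$e^{c(z^{(i)})}\le e^R\,(1+8ar_i).\tag{3}$$

If $r_i\le\frac1{4a}$, take $z^{(i)}=2a\lambda_ip_i\mathbf 1_i$. It is a shift because $z^{(i)}_i/d_i=2ar_i\le\frac12$, and (2) holds with equality. Its cost is $r_i/2$, and $e^{r_i/2}\le1+r_i$ gives (3).

If $r_i>\frac1{4a}$, take $z^{(i)}=4ay$. It is a shift because $d_k\ge by_k\ge8ay_k$. If $i$ is cheap then $p_iv_i\le2\langle y,v\rangle$, which gives (2). The cost is

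$$\sum_k\frac{y_k}{d_k}=\sum_ky_k\,\frac{1-\lambda_k}{d_k}+\sum_kx_kr_k\le1+R.$$

This gives (3), since $e<3<1+8ar_i$.

**Step 3: averaging over the chosen machine.** Let $q_i=\Pr[I=i\mid v]$. Then $q_i\le2x_i$ if $i$ is cheap, and $q_i=0$ otherwise. We also have $2(e^s-1)\le e^{2s}-1$ for all $s$, and $\langle z^{(i)},v\rangle\ge0$. Together with (2), these facts give, for every $i\in M$,

$$q_i\big(e^{a\lambda_ip_iv_i}-1\big)\le x_i\big(e^{\langle z^{(i)},v\rangle}-1\big).$$

Sum over $i$, and use $\sum_iq_i=\sum_ix_i=1$ to cancel the constant terms. Since $w'=v+ap_Iv_I\mathbf 1_I$, we obtain

$$\mathbb E\big[e^{\langle\lambda,w'\rangle}\mid v\big]=e^{\langle\lambda,v\rangle}\sum_iq_i\,e^{a\lambda_ip_iv_i}\le\sum_ix_i\,e^{\langle\lambda+z^{(i)},v\rangle}.$$

Now take expectations and apply (1) and (3):

$$\mathbb E\,e^{\langle\lambda,w'\rangle}\le\Phi(\lambda)\,e^{R-9aR}\,(1+8aR)\le\Phi(\lambda)\,e^{(1-a)R}\le\Phi(\lambda).\qquad∎$$

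*Proof of Theorem 2.2.* Run Algorithm 1 with $a=\sqrt{\ln\ln m}\ge1$. Lemma 4.1 with $\lambda=\frac12\mathbf 1_i$ shows that each final weight has $\mathbb E\,e^{w_i/2}\le2^\theta\le2$. By Markov's inequality,

$$\Pr\big[w_i>2\ln(2m/\delta)\big]\le\delta/m.$$

So with probability at least $1-\delta$, no final weight exceeds $2\ln(2m/\delta)$. In that event Lemma 3.1 gives, for every machine $i$,

$$L_i\le\frac{72\ln\ln m+\ln\big(16a\ln(2m/\delta)\big)}{\ln\big(1+\sqrt{\ln\ln m}\big)}=O\left(\frac{\log\log(m/\delta)}{\log\log\log m}\right).\qquad∎$$

## 5. The Dual Vector: Proof of Theorem 2.3

An optimal dual solution of (P-LP) may give some machines the value zero, which is why Li and Xian build $\beta$ in rounds. We avoid this by breaking ties according to total load. This is a standard way to obtain strictly positive weights in multiobjective linear programming (cf. Isermann, 1974). The subsequent compression and rounding of $\beta$ follow Li and Xian.

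Let $\tau$ be the value of (P-LP). Choose $x$ to minimize $\sum_{i,j}p_{i,j}x_{i,j}$ among fractional assignments with $\sum_jp_{i,j}x_{i,j}\le\tau$ for all $i$. Then $x$ is optimal for (P-LP). The dual of this auxiliary program has variables $\alpha_j\in\mathbb R$ and $\gamma_i\ge0$, and constraints $\alpha_j\le p_{i,j}(1+\gamma_i)$ for $i\in M_j$. Take an optimal dual solution and put $u_i=1+\gamma_i>0$. By complementary slackness,

$$x_{i,j}>0\quad\Longrightarrow\quad\frac{u_i}{u_k}\le\frac{p_{k,j}}{p_{i,j}}\ \text{ for all }k\in M_j.\tag{4}$$

Let $\Gamma=m/\epsilon$, and number the machines so that $u_1\le\dots\le u_m$. Define $u'$ by $u'_1=1$ and $u'_{i+1}/u'_i=\min\{\Gamma,\,u_{i+1}/u_i\}$.

Then (4) also holds for $u'$. To see this, take $i,j,k$ as in (4). If no consecutive ratio between $i$ and $k$ was changed, there is nothing to check. Otherwise $i>k$ is impossible, since it would give $u_i/u_k>\Gamma>p_{k,j}/p_{i,j}$. So $i<k$, and $u'_i/u'_k\le1/\Gamma<p_{k,j}/p_{i,j}$.

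Finally, let $\beta_i$ be $u'_i$ rounded down to a power of $1+\epsilon$. If $x_{i,j}>0$ and $k\in M_j$, then

$$p_{i,j}\beta_i\le p_{i,j}u'_i\le p_{k,j}u'_k\le(1+\epsilon)\,p_{k,j}\beta_k.$$

Since $1\le u'_i\le\Gamma^{m-1}$, we may take $K=\lceil m\log_{1+\epsilon}\Gamma\rceil=O\left(\frac m\epsilon\log\frac m\epsilon\right)$. ∎
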